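# GUARANTEED BORROWING OF STRENGTH FROM RARE EVENTS: A THREE-EVENT BARRIER AND SHARP RATES FOR RANDOM SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pooling pairs of events from many short event series yields the covariance of the underlying random densities, and a principal component reconstruction of each density. We ask how much more accuracy such data can guarantee. For every law of densities that are bounded away from zero and bounded in a Sobolev norm, we construct a second law, with the same joint distribution of three events, under which principal components are optimal up to a constant. Four events remove this barrier for random shifts of an unknown periodic density, and we determine by how much. Error bounds must be valid for all laws of uniformly bounded densities with power spectrum of order $k^{-2\nu}$, for a known $\nu>5/2$. They are computed from $n$ objects with a fixed light-tailed count distribution that allows four or more events. For a new object with $m$ events, the best such bound on the mean integrated squared error at random shift laws passes through four regimes. It is of order $1/m$ when $m\le n^{(2\nu-1)/(4\nu+3)}$, and returns to the principal component rate when $m\ge\sqrt n$. The smallest Wasserstein confidence ball for such a law has radius of order $n^{-1/(4\nu+3)}$. The upper and lower bounds match up to constants.

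*Key words and phrases:* Bispectrum, Cox process, functional principal components, honest inference, lower bound, random density.

## 1. Introduction

Bids in an auction, or episodes of a recurrent symptom, often form series that are too short to be smoothed one at a time. Wu, Müller, and Zhang (2013), henceforth WMZ, treat each series as a sample from its own random density. They observed that the joint density of two events from one object determines the covariance of these densities, and they used its eigenfunctions to reconstruct individual densities. Their error bound is parametric in the number of events, apart from the error in the pooled estimates, provided that each object has finitely many components.

Our concern is what can be gained beyond this reconstruction. Suppose that all objects follow one daily pattern, each with its own phase. There are then infinitely many principal components but only one parameter per object, so a nonlinear reconstruction should do better. An analyst who does not wish to assume this structure must obtain the evidence for it from the rare events themselves. We therefore ask for a reconstruction together with an error bound that is honest, in the sense of Li (1989), over a class of laws with no structural restrictions.

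The closest earlier results concern identification. Vandermeulen and Scott (2019) showed that four observations per object determine a finite mixture of linearly independent distributions, and that three need not. Newman (2026) showed that four suffice for mixtures of a complete kernel. The role of the number four is thus known, and we do not claim it. Wei and Nguyen (2022) obtained rates for finite mixtures within a given kernel family. Bigot et al. (2013) obtained rates for the common shape of randomly shifted intensities, with the shift model assumed and the shift distribution known. Minimax theory for principal components, such as Yan and Yao (2026), addresses the covariance and its eigenfunctions. To our knowledge, sharp rates for verifying and exploiting a continuous nonlinear structure from few events per object have not been available.

We first show that exact knowledge of all pair and triple densities guarantees no more than a constant factor over the WMZ reconstruction. This holds at each individual law of smooth densities bounded away from zero. We then find the exact order of the gain at random shift laws, under the spectral and count assumptions in the abstract. The main obstruction is a slow random drift in the phases of high frequencies. It leaves the mean and covariance unchanged, and is nearly invisible in any bounded or Poisson number of events.

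Section 2 sets out the model, and Section 3 gives the procedures. The theorems are in Section 4, an example in Section 5, and remarks in Section 6. All proofs are in the Appendix.

## 2. Random Densities and Guaranteed Reconstruction

### 2.1. Event data and the principal component benchmark

Each of $n$ independent objects has a random density $f$ on $[0,1]$ with law $\Pi$, and a count $N$ independent of $f$. Given these, its $N$ event times are i.i.d. with density $f$. The joint density of $r$ events, taken in random order, is
$$g_r(x_1,\dots,x_r)=\mathrm E\{f(x_1)\cdots f(x_r)\}.$$
The mean density is $f_\mu=g_1$. The covariance $G=g_2-f_\mu\otimes f_\mu$ has eigenvalues $\rho_1\ge\rho_2\ge\cdots$ and eigenfunctions $\phi_k$.

A further object has density $f\sim\Pi$ and $m$ events $X_1,\dots,X_m$. With $\|\cdot\|$ the $L^2$ norm, the risk of a reconstruction rule $\delta$ and the Bayes risk are
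$$R_m(\delta,\Pi)=\mathrm E\|\delta(X_1,\dots,X_m)-f\|^2,\qquad r_m(\Pi)=\inf_\delta R_m(\delta,\Pi).$$
With $f_\mu$ and $G$ known, and before its positivity adjustment, the WMZ rule is
$$f_\mu+\sum_{k\le K}\Big\{\frac1m\sum_{j=1}^m\phi_k(X_j)-\int f_\mu\phi_k\Big\}\phi_k .$$
Its risk is at most $\|f_\mu\|_\infty K/m+\sum_{k>K}\rho_k$. Retaining the components with $\rho_k>1/m$ gives risk at most $\|f_\mu\|_\infty\Lambda_m$, where
$$\Lambda_m=\sum_k\min(\rho_k,1/m).\tag{2.1}$$

### 2.2. Random shifts and honest procedures

Identify $[0,1]$ with a circle, and write $e_k(x)=e^{2\pi ikx}$ and $a_k=a_k(f)=\int fe_k$. Fix $\nu>5/2$, $0<b\le1\le B$ and $A\ge5B$. Let $\mathcal P$ consist of all laws with
$$f\le A\ \text{ a.s.},\qquad b^2k^{-2\nu}\le \mathrm E|a_k|^2\le B^2k^{-2\nu},\quad k\ge1.\tag{2.2}$$
Apart from boundedness, this restricts only $g_2$. A *shift law* is the law of $f_0(\cdot-\theta)$, where $f_0$ is a fixed density, the template, and $\theta$ has any distribution. If $\theta$ is uniform, the eigenvalues are the $|a_k(f_0)|^2$, each twice, and (2.2) gives $\Lambda_m\asymp m^{-(2\nu-1)/(2\nu)}$.

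Let $W(\Pi,\Pi')$ be the infimum of $\mathrm E\|f-f'\|$ over couplings of two laws on $L^2$. Fix $0<\alpha<1/4$. From the $n$ objects one computes, possibly with randomization, a rule and a bound $(\hat\delta,\hat R)$, or a center and a radius $(\hat\Pi,\hat r)$. These are *honest* if, respectively,
$$\mathrm P_\Pi\{R_m(\hat\delta,\Pi)\le\hat R\}\ge1-\alpha,\qquad \mathrm P_\Pi\{W(\hat\Pi,\Pi)\le\hat r\}\ge1-\alpha\tag{2.3}$$
for every $\Pi\in\mathcal P$. Procedures may depend on $n,m,\alpha$, the constants in (2.2), and the distribution of $N$.

## 3. Borrowing Strength from Quadruples of Events

### 3.1. Checking for shifts without a template

Put $y_k=k^\nu a_k$ and
$$v_k=\mathrm E|y_k|^2,\quad s_k=\mathrm E|y_1y_k|^2,\quad t_k=\mathrm E(\bar y_1\bar y_ky_{k+1}),\quad V_k=v_1v_kv_{k+1}.$$
Define $Q_0=s_1-v_1^2$ and, for $k\ge1$,
$$Q_k=V_k\big(s_kv_{k+1}+s_{k+1}v_k-2|t_k|^2\big)+2\big(V_k-|t_k|^2\big)^2.\tag{3.1}$$
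A shift law has $s_k=v_1v_k$ and $|t_k|^2=V_k$, so all its $Q_k$ vanish. We show that $Q_k\ge0$ throughout $\mathcal P$, which allows the evidence to be summed over frequencies.

From every object with $N\ge4$ select four events $x_1,\dots,x_4$ at random. Unbiased estimates of $v_k,s_k,t_k$ are
$$k^{2\nu}e_k(x_1-x_2),\quad k^{2\nu}e_k(x_1-x_2)e_1(x_3-x_4),\quad \{k(k+1)\}^\nu e_{-1}(x_1)e_{-k}(x_2)e_{k+1}(x_3).\tag{3.2}$$
Divide the quadruples into six groups of equal size $n'$, discarding at most five, and average (3.2) within groups. Each monomial in the expansion of $Q_k$ has at most six factors. Estimate its $l$th factor from the $l$th group, and let $\hat Q_k$ be the real part of the resulting polynomial.

Let $K$ be a power of two with $K^{4\nu}\le n$. The data *pass at resolution $K$* if $n'\ge n\mathrm P(N\ge4)/12$ and
$$\sum_{0\le k<2J}\hat Q_k\le C_0J^{2\nu}(K/n)^{1/2},\qquad J=1,2,4,\dots,K,\tag{3.3}$$
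where $C_0$ is a large constant.

### 3.2. Reconstructing an object-specific density

Use the first group to form $\hat t_k$, and to form $\hat v_k$ with its real part truncated to $[b^2,B^2]$. With $\arg0=0$, put
$$\hat c_k=k^{-\nu}\hat v_k^{1/2}\exp\Big(i\sum_{1\le l<k}\arg\hat t_l\Big).\tag{3.4}$$
This is the familiar recursive inversion of the bispectrum; see Bendory et al. (2018).

Suppose $2\le m\le\sqrt n$. Let $K$ be the largest power of two with
$$K^{12\nu-1}\le nm^4,\qquad K^{6\nu}\le nm.\tag{3.5}$$
Split the $m$ events into two halves. Let $\hat w$ be a point of the unit circle nearest to the average of $e_1$ over the first half. Let $\hat a_k$ be the average of $e_k$ over the second half. For $J=1,2,4,\dots,K$, set $D_J=mK^{1-2\nu}(J/K)^{2/3}$ and treat the band $J\le k<2J$ as follows.

- If $D_J<1$, put $\tilde a_k=\hat c_k\hat w^k$.
- Otherwise cut the band into $\min(J,2^{\lceil\log_2D_J\rceil})$ intervals of equal length. On each interval $I$, let $(\tilde a_k)_{k\in I}$ be the orthogonal projection of $(\hat a_k)_{k\in I}$ onto the complex line spanned by $(\hat c_k\hat w^k)_{k\in I}$.

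The rule is $\hat\delta=1+2\,\mathrm{Re}\sum_{1\le k<2K}\tilde a_ke_{-k}$. If the data fail (3.3), or if $m>\sqrt n$, use instead the empirical Fourier series up to frequency $\lceil m^{1/(2\nu)}\rceil$. Its risk is $O(m^{-(2\nu-1)/(2\nu)})$ uniformly over $\mathcal P$.

### 3.3. Estimating the law

Now let $K$ be the largest power of two with $K^{4\nu+3}\le n$. Let $\hat\mu_k$ be the average of $e_k(x_1)$ over the first group, divided by $\hat c_k$. Set $\hat\mu_0=1$ and $\hat\mu_{-k}=\overline{\hat\mu_k}$. For a distribution $\mu$ on the unit circle define
$$\mathcal D(\mu)=\sup_h\Big|\int h\,d\mu-\sum_{|k|\le K}h_k\hat\mu_k\Big|,$$
where $h(\zeta)=\sum_{|k|\le K}h_k\zeta^k$ ranges over real functions that are 1-Lipschitz in arc length. Choose $\tilde\mu$ to minimize $\mathcal D$ to within $1/K$. The center $\hat\Pi$ is the image of $\tilde\mu$ under
$$F(\zeta)=1+2\,\mathrm{Re}\sum_{k=1}^K\hat c_k\zeta^ke_{-k}.$$
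If the data fail (3.3), report the point mass at the uniform density, with radius $\sqrt A$.

## 4. Theoretical Results

We use the following conditions.

**(C1)** Almost surely $f\ge b_0>0$ and $\|f\|_H\le B_0$. Here $H$ is a separable Hilbert space of continuous functions with $\|u\|_\infty\le\|u\|_H$, for example a suitably normed Sobolev space of order at least one.

**(C2)** The distribution of $N$ is fixed, and $\mathrm Ee^{tN}<\infty$ for all $t$.

**(C3)** The distribution of $N$ is fixed, and $\mathrm P(N\ge4)>0$.

**(C4)** $\Pi_0\in\mathcal P$ is the law of a uniform shift of a template $f_0\ge b_0>0$.

Condition (C2) covers bounded counts, and Poisson or truncated Poisson counts with fixed mean. The first theorem requires neither periodicity nor (2.2).

**Theorem 1.** *Let $\Pi$ satisfy* (C1), *and let $0<\varepsilon\le b_0/2$. There is a law $\Pi^*$ of densities, with the same $g_1,g_2,g_3$ as $\Pi$, such that*
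$$r_m(\Pi^*)\ge c\,\Lambda_m\quad\text{for all }m\ge1,\tag{4.1}$$
*where $c>0$ depends only on $b_0,B_0,\varepsilon$. Its realizations lie within $H$-distance $\varepsilon$ of $f_\mu$ or of the support of $\Pi$.*

Thus the WMZ rule is minimax, up to a constant, among the laws that share any such $g_3$. In Gaussian noise, the analogous fact for two moments follows from Gaussian priors being least favorable (Pinsker (1980)). Here the prior must also consist of densities and reproduce the third moment exactly.

Positivity cannot be dropped. Suppose that $f$ takes two values with disjoint supports. Any law with the same $g_2$ lives on the segment joining them and has the largest variance possible for its mean. It therefore equals $\Pi$, for which $r_1(\Pi)=0$.

**Corollary 1.** *Under* (C4), *if $N\le3$ almost surely, every honest $(\hat\delta,\hat R)$ satisfies $\mathrm P_{\Pi_0}\{\hat R\ge cm^{-(2\nu-1)/(2\nu)}\}\ge1-\alpha$, with $c>0$ independent of $n$ and $m$.*

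With four or more events the relevant rate is
$$\psi(n,m)=\frac1m+\min\Big\{(nm^4)^{-\frac{2\nu-1}{12\nu-1}}+(nm)^{-\frac{2\nu-1}{6\nu}},\ \ m^{-\frac{2\nu-1}{2\nu}}\Big\}.\tag{4.2}$$

**Theorem 2.** *Under* (C2) *and* (C4), *there is $c>0$ such that the following hold for all $n\ge1$ and $m\ge2$.*

(i) *For every honest $(\hat\delta,\hat R)$ there is a uniform shift law $\Pi\in\mathcal P$, with the same mean and covariance as $\Pi_0$, such that*
$$\mathrm P_\Pi\{\hat R\ge c\,\psi(n,m)\}\ge1-2\alpha.$$
*If $m\le n^{(6\nu-1)/(12\nu+1)}$, one may take $\Pi=\Pi_0$.*

(ii) *Every honest $(\hat\Pi,\hat r)$ satisfies*
$$\mathrm P_{\Pi_0}\{\hat r\ge c\,n^{-1/(4\nu+3)}\}\ge1-3\alpha.$$

The bounds at $\Pi_0$ apply even to a procedure designed for the correct template. They are attained without knowledge of the template or of the shift distribution.

**Theorem 3.** *Under* (C3), *there are honest procedures and a constant $C$ such that, for every shift law $\Pi\in\mathcal P$ and all $n\ge1$, $m\ge2$,*
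$$\mathrm P_\Pi\{\hat R\le C\psi(n,m)\}\ge1-\alpha,\qquad \mathrm P_\Pi\{\hat r\le Cn^{-1/(4\nu+3)}\}\ge1-\alpha.$$

Under (C2)–(C4), as $m\to\infty$, a gain in order over principal components can therefore be guaranteed at all shift laws exactly when $m=o(\sqrt n)$. Guaranteeing the rate $1/m$ takes of order $m^{(4\nu+3)/(2\nu-1)}$ objects.

## 5. An Example with Random Phase

Let $f_0(x)=\frac12+15x^2(1-x)^2$, an equal mixture of the uniform and Beta$(3,3)$ densities. Its periodic extension is twice continuously differentiable, as WMZ require. Since $a_k(f_0)=-360/(2\pi k)^4$, we have $\nu=4$. Table 1 lists the regimes of (4.2). With at most three events per object, the rate in the last row is the best that can be guaranteed, for every $n$ and $m$.

*Table 1. Best guaranteed mean integrated squared error for $\nu=4$.*

| Events in the new object | Order | Limiting factor |
|---|---|---|
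| $m\le n^{7/19}$ | $m^{-1}$ | the object's own shift |
| $n^{7/19}\le m\le n^{23/49}$ | $(nm^4)^{-7/47}$ | undetectable variation in shape |
| $n^{23/49}\le m\le n^{1/2}$ | $(nm)^{-7/24}$ | unknown phases of the template |
| $m\ge n^{1/2}$ | $m^{-7/8}$ | no gain over principal components |

## 6. Discussion and Concluding Remarks

The lower bounds concern what the data can guarantee. A rule that assumes the correct template has risk $O(1/m)$ with no other objects at all, but Theorem 2 shows how many objects are needed to confirm this. For $\nu>3$, all laws used in that theorem have uniformly bounded second derivatives. Imposing the smoothness assumptions of WMZ therefore does not remove the obstruction.

The rates are the same for four events per object as for any larger bounded number, or for Poisson counts with any fixed mean. We have not treated counts that grow for all objects, adaptation to $\nu$, or nonlinear families other than shifts. The constants are not tuned for practical use.

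## Appendix: Auxiliary Results and Proofs

Constants implied by $\lesssim$ do not depend on $n$, $m$, or frequency indices. We use $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, and the two-point inequality
$$\mathrm E_P\|T-u\|^2+\mathrm E_{P'}\|T-u'\|^2\ge\tfrac12\|u-u'\|^2\{1-\mathrm{TV}(P,P')\}.\tag{A.1}$$

In Lemmas A.1–A.3, $\Pi$ is any member of $\mathcal P$. We assume (C3) and condition on counts for which $n'\ge n\mathrm P(N\ge4)/12$. Let $c_k^*$ be (3.4) with $v_k,t_l$ in place of their estimates. Put
$$z_0=1,\qquad z_k=a_k/c_k^*,\qquad w=e^{i\arg z_1},$$
so that $\mathrm E|z_k|^2=1$. Under a shift law, $z_k=w^k$. We measure the departure from this by
$$d_k=\mathrm E\big(|z_1z_k-z_{k+1}|^2+|\bar z_1z_{k+1}-z_k|^2\big).$$

**Lemma A.1.** *For $k\ge0$, $\ \mathrm E|z_{k+1}-wz_k|^2\le2d_k\le2b^{-12}Q_k$. If $k\ge1$ and $d_k<1/2$, then $|t_k|\ge b^3/2$.*

*Proof.* The first inequality follows from the identity
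$$(1+|z_1|)(wz_k-z_{k+1})=(z_1z_k-z_{k+1})-w(\bar z_1z_{k+1}-z_k).$$
Next, $d_0=Q_0/v_1^2$. For $k\ge1$, let
$$\beta=\mathrm E(\bar z_1\bar z_kz_{k+1})=|t_k|V_k^{-1/2},\qquad \gamma=\mathrm E|z_1z_k|^2+\mathrm E|z_1z_{k+1}|^2-2\beta^2.$$
The Cauchy–Schwarz inequality gives $\gamma\ge0$. Expanding,
$$d_k=\gamma+2(1-\beta)^2\le\gamma+2(1-\beta^2)^2=Q_k/V_k^2.$$
Since $V_k\ge b^6$, and $d_k<1/2$ forces $\beta>1/2$, both claims follow. ∎

Call $\Pi$ *$K$-regular* if $\sum_{k<2J}Q_k\le2C_0J^{2\nu}(K/n)^{1/2}$ for $J=1,2,4,\dots,K$. For such a law, Lemma A.1 gives
$$\sum_{k<2J}d_k\lesssim J^{2\nu}(K/n)^{1/2}.\tag{A.2}$$

**Lemma A.2.** *For large $C_0$, a shift law fails* (3.3) *with probability at most $\alpha/2$, and a law that is not $K$-regular passes with probability at most $\alpha/2$.*

*Proof.* Within each sequence in (3.2), different $k$ give orthogonal functions on $[0,1]^4$. Also $g_4\le A^4$. Hence the errors $\epsilon_l$ of the group averages for any one of $v_l,s_l,t_l$ satisfy
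$$\mathrm E\Big|\sum_{l\le k}\lambda_l\epsilon_l\Big|^2\lesssim\frac{k^{4\nu}}n\sum_{l\le k}|\lambda_l|^2\tag{A.3}$$
for all constants $\lambda_l$. This also holds if every $\epsilon_l$ is the error for $v_1$, by the Cauchy–Schwarz inequality and $k\le k^{4\nu}$.

The quantities $v_l,s_l,|t_l|$ are at most $B^2$. As $K^{4\nu}\le n$, their estimates have bounded second moments for $l\le2K$. In each monomial of (3.1), replace the factors by their estimates one at a time. Summed over $k<2J$, each step has the form (A.3), with coefficients that are independent of the errors and have bounded second moments. The term $k=0$ has mean squared error $O(1/n)$. Therefore
$$\mathrm E\Big|\sum_{k<2J}(\hat Q_k-Q_k)\Big|^2\lesssim J^{4\nu+1}/n.$$
By Chebyshev's inequality, the absolute error exceeds the right side of (3.3) with probability $O\{J/(KC_0^2)\}$. Sum over dyadic $J\le K$. ∎

**Lemma A.3.** *There are random variables $\lambda_j$, with $\lambda_0=1$, such that for $0\le j<k$,*
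$$\mathrm E|a_k-\lambda_j\hat c_k\hat w^k|^2\lesssim k^{-2\nu}(k-j)\Big\{\sum_{l=j}^{k-1}d_l+\frac{k-j}m+\frac{k^{4\nu}}n\Big\}.\tag{A.4}$$
*The expectation covers the $n$ objects and the new object. With $w$ in place of $\hat w$, the same holds without the term in $m$. Also*
$$\mathrm E|\hat c_k/c_k^*-1|^2\lesssim\sum_{l<k}d_l+k^{4\nu+1}/n.\tag{A.5}$$

*Proof.* Write $\hat c_k/c_k^*=\sigma_ke^{i\Omega_k}$, with $b/B\le\sigma_k\le B/b$ and $\Omega_0=\Omega_1=0$. We first show that
$$\mathrm E|\sigma_ke^{i(\Omega_k-\Omega_j)}-1|^2\lesssim\sum_{l=j}^{k-1}d_l+(k-j)k^{4\nu}/n,\tag{A.6}$$
which contains (A.5). This is trivial if one of these $d_l$ is at least $1/2$. Otherwise $|t_l|\ge b^3/2$ for $\max(j,1)\le l<k$, so the relative errors $\epsilon_l=\hat t_l/t_l-1$ satisfy (A.3). Taken in $(-\pi,\pi]$, the angle $\arg\hat t_l-\arg t_l$ differs from $\mathrm{Im}\,\epsilon_l$ by at most $C|\epsilon_l|^2$, whatever the size of $\epsilon_l$. Since $\min(1,x)^2\le x$,
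$$|e^{i(\Omega_k-\Omega_j)}-1|^2\lesssim\Big|\sum_l\epsilon_l\Big|^2+\sum_l|\epsilon_l|^2.$$
Apply (A.3), which also gives $\mathrm E|\sigma_k-1|^2\lesssim k^{4\nu}/n$. This proves (A.6).

Let $\hat z_1$ be the first-half average of $e_1$, divided by $c_1^*>0$. Then $\mathrm E(|\hat z_1-z_1|^2\mid f)\lesssim1/m$ and $|\hat w-w|\le2|\hat z_1-w|$. Hence
$$|z_{l+1}-\hat wz_l|\le3|z_{l+1}-wz_l|+2|z_1z_l-z_{l+1}|+2|z_l||\hat z_1-z_1|.$$
By Lemma A.1, $u_l=z_l\hat w^{-l}$ satisfies $\mathrm E|u_{l+1}-u_l|^2\lesssim d_l+1/m$. Take $\lambda_j=u_je^{-i\Omega_j}$. Then
$$|a_k-\lambda_j\hat c_k\hat w^k|\le|c_k^*|\big\{|u_k-u_j|+|u_j|\,|\sigma_ke^{i(\Omega_k-\Omega_j)}-1|\big\}.$$
Bound the first term by the Cauchy–Schwarz inequality over the increments. For the second, use (A.6) and the fact that $u_j$ is independent of the $n$ objects, with $\mathrm E|u_j|^2=1$. For $w$, the increments are bounded by Lemma A.1 alone. ∎

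The last lemma is for the lower bounds. Under (C4), write $c_k=a_k(f_0)$. For $\mathbf k\in\mathbb Z^r$, put $T(\mathbf k)=\sum_{l\ge3}|k_l|$.

**Lemma A.4.** *Assume* (C2) *and* (C4). *Consider two laws of densities bounded below by $b_0/2$, whose values of $\mathrm E\prod_la_{k_l}$ differ by $\Delta(\mathbf k)\prod_lc_{k_l}$. Let $J,L\ge1$ and $p\in\{1,2\}$, and let the sets $I_r\subset\mathbb Z$ satisfy $\sum_{k\in I_r}|c_k|^2\lesssim r^{2\nu}S$. Suppose that whenever $\Delta(\mathbf k)\ne0$, we have $r\ge2$, the sum $\sum_lk_l$ is one of three fixed integers, and after a permutation of coordinates*
$$k_1\in I_r,\qquad|k_2|\ge J/r,\qquad|\Delta(\mathbf k)|\lesssim\{T(\mathbf k)/L\}^p,$$
*with constants independent of $r$. Then the laws of the data from one object satisfy $\chi^2\lesssim SJ^{-2\nu}L^{-2p}$.*

*Proof.* By Parseval's identity,
$$\chi^2\le\sum_r\mathrm P(N=r)(2/b_0)^r\sum_{\mathbf k}|\Delta(\mathbf k)|^2\prod_l|c_{k_l}|^2.$$
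There are fewer than $r^2$ positions for the two distinguished coordinates. Given the other coordinates, $k_2$ has at most three values, and $|c_{k_2}|^2\le B^2(r/J)^{2\nu}$. Moreover $T^{2p}\le\prod_{l\ge3}(1+|k_l|)^4$, and $\sum_k(1+|k|)^4|c_k|^2<\infty$ because $\nu>5/2$. The inner sum is thus at most $C^rSJ^{-2\nu}L^{-2p}$. Now use (C2). ∎

**Proof of Theorem 1.** Let $Y=f-f_\mu$, so that $\|Y\|_H\le2B_0$ and $\mathrm E\|Y\|_H^2\le B_0^2$. Let $Z$ be the centered Gaussian element of $H$ with the covariance of $Y$. Then $\int Z=0$ almost surely. Put $M=\max(4B_0,\|Z\|_H)$, for which $16B_0^2\le\mathrm EM^2\le17B_0^2$.

Let $U$, independent of $Y$, have the law of $\varepsilon Z/M$ under the tilted measure $(M^2/\mathrm EM^2)\,d\mathrm P$. It is symmetric and $\|U\|_H\le\varepsilon$. Its covariance is exactly $\gamma G$, where $\gamma=\varepsilon^2/\mathrm EM^2\le1/3$. Set
$$a=1+\frac{\varepsilon}{2B_0},\qquad q=\frac{\gamma}{\gamma+a^2(a-1)},\qquad p=q(a^3-1).$$
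Then $p+q=qa^3\le1$, because $\gamma(a^2+a+1)\le a^2$. Let $\Pi^*$ be the mixture of the laws of
$$f_\mu+U,\qquad f_\mu+aY,\qquad f_\mu+Y+U,$$
with weights $p$, $q$ and $1-qa^3$. Each lies within $\varepsilon$ of $f_\mu$ or $f$, and is a density bounded below by $b_0/2$. The mean is $f_\mu$. The second and third central moments are those of $\Pi$ multiplied by
$$p\gamma+qa^2+(1-qa^3)(1+\gamma)=1\qquad\text{and}\qquad qa^3+(1-qa^3)=1.$$
Hence $g_1,g_2,g_3$ are unchanged.

Let $\eta=\varepsilon/(4B_0)$, $\mathcal B=\{z:\|z\|_H\le4B_0,\ \int z=0\}$ and $f_z=f_\mu+\eta z$. Fix a rule $\delta$. For $z\in\mathcal B$, let $\ell_k(z)$ be the expectation of $\langle\delta-f_z,\phi_k\rangle^2$ when the events have density $f_z$. The tilt is at least $16/17$ on $\mathcal B$, so
$$R_m(\delta,\Pi^*)\ge\frac{16p}{17}\sum_{k:\rho_k>0}\mathrm E\{1_{\mathcal B}(Z)\ell_k(Z)\}.$$

Fix such a $k$, and put $t=\min(\rho_k,1/m)^{1/2}$. Note that $\phi_k=\rho_k^{-1}\mathrm E(\langle Y,\phi_k\rangle Y)$ belongs to $H$ and integrates to zero. Let $P$ and $P'$ be the laws of $Z$ and $Z-t\phi_k$. They differ by a shift of at most one standard deviation in one independent Gaussian coordinate. Thus $P\wedge P'$ has mass at least $0.6$. Since $\mathrm P(Z\notin\mathcal B)\le1/16$, it gives mass at least $0.4$ to
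$$\mathcal B'=\{z:z\in\mathcal B,\ z+t\phi_k\in\mathcal B\}.$$
For $z\in\mathcal B'$, samples of size $m$ from $f_z$ and $f_{z+t\phi_k}$ have $\mathrm{KL}\le2m\eta^2t^2/b_0\le1/32$. By (A.1),
$$2\,\mathrm E\{1_{\mathcal B}(Z)\ell_k(Z)\}\ge\int_{\mathcal B'}\{\ell_k(z)+\ell_k(z+t\phi_k)\}\,d(P\wedge P')\ge0.1\,\eta^2t^2.$$
Summing over $k$ proves (4.1). ∎

**Proof of Corollary 1.** The law $\Pi_0$ satisfies (C1) with $\|u\|_H^2=2(\|u\|^2+\|u'\|^2)$. Also $f_0\le1+2B\sum_kk^{-\nu}\le4B$. Hence the law $\Pi^*$ of Theorem 1 belongs to $\mathcal P$, and it generates the same data as $\Pi_0$. Apply (2.3) at $\Pi^*$. ∎

**Proof of Theorem 2.** As in Low (1997), we transfer honesty from a statistically close alternative. For an odd function $\Phi:\mathbb Z\to\mathbb R$, let $f_\Phi$ have coefficients $c_ke^{i\Phi(k)}$. If $\Phi$ vanishes on $[-J,J]$ and $J$ exceeds a constant, then $b_0/2\le f_\Phi\le4B$. For independent random $\Phi$ and $\theta$, the law of $f_\Phi(\cdot-\theta)$ then belongs to $\mathcal P$, and
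$$\mathrm E\prod_la_{k_l}=\Big(\prod_lc_{k_l}\Big)\,\mathrm Ee_{k_1+\dots+k_r}(\theta)\ \mathrm Ee^{i\sum_l\Phi(k_l)}.\tag{A.7}$$
If $\Phi$ is $(\pi/L)$-Lipschitz and $\sum_lk_l=0$, then $|k_1+k_2|\le T(\mathbf k)$. Oddness gives
$$\Big|\sum_l\Phi(k_l)\Big|\le2\pi T(\mathbf k)/L.\tag{A.8}$$
If also $\Phi$ and $-\Phi$ have the same law, the first-order term cancels:
$$\big|\mathrm Ee^{i\sum_l\Phi(k_l)}-1\big|\le2\pi^2\{T(\mathbf k)/L\}^2.\tag{A.9}$$
The left side of (A.9) vanishes unless some $|k_l|>J$. In that case another coordinate has modulus at least $J/r$.

*Part* (i). Put
$$J_1=(nm^4)^{1/(12\nu-1)},\qquad J_2=(nm)^{1/(6\nu)},\qquad J_3=m^{1/(2\nu)}.$$
We prove lower bounds of orders $1/m$ and $(J_1\vee J_3)^{1-2\nu}$ at $\Pi_0$, and of order $(J_2\vee J_3)^{1-2\nu}$ at some uniform shift law. The largest of the three is at least $\psi/3$. When $m\le n^{(6\nu-1)/(12\nu+1)}$ we have $J_1\le J_2$, so the first two suffice.

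*The shift.* Pair $\theta$ with $\theta+h$, which is also uniform, where $h$ is a small multiple of $m^{-1/2}$. The two densities are at distance at least $|c_1||e_1(h)-1|\gtrsim h$. Their samples have $\mathrm{KL}\le mh^2\|f_0'\|^2/b_0$. By (A.1), $r_m(\Pi_0)\gtrsim1/m$, and (2.3) gives the first bound.

*A family of phases.* Let $J_*$ be $J_1\vee J_3$ or $J_2\vee J_3$. We may assume $J_*^{2\nu-1}\le m$, since otherwise the first bound is stronger. For a large constant $M$, set
$$L=2\lceil J_*^{2\nu}/m\rceil,\qquad D=\lceil MJ_*/L\rceil,\qquad J=DL.$$
Then $L\le4J_*^{2\nu}/m\le4J_*$, $D\ge M/4$, and $MJ_*\le J\le(M+4)J_*$. For $\omega\in\{-1,1\}^D$, let $\Phi_\omega$ be odd, with
$$\Phi_\omega(k)=\sum_{d=1}^D\omega_d\Big(\frac12-\frac{|k-J-(d-\frac12)L|}L\Big)_+,\qquad k\ge0.$$
Write $f_\omega=f_{\Phi_\omega}$. By Parseval's identity, $\|f_\omega-f_{\omega'}\|^2$ is of order $LJ^{-2\nu}$ times the Hamming distance. For neighboring $\omega,\omega'$, samples of size $m$ therefore have $\mathrm{KL}\lesssim mLJ^{-2\nu}\le4M^{-2\nu}$.

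Let $\omega$ be uniform, and consider any observation whose laws at neighboring $\omega$ have $\mathrm{KL}\le\eta$. As the signs are independent, its mutual information with $\omega$ is at most the sum of the informations about each sign given the others. This is at most $D\eta$. A Hamming ball of radius $D/4$ has probability at most $e^{-D/8}$. By Fano's inequality, any estimate is within $D/4$ of $\omega$ with probability at most $8\eta+6/D$. Decoding to the nearest $f_\omega$ shows that, for small $\eta$ and large $M$, every estimate $\hat f$ satisfies
$$\mathrm P\{\|\hat f-f_\omega\|^2\le c'J^{1-2\nu}\}\le\alpha/2,\tag{A.10}$$
with a constant $c'>0$.

*Phases that vary between objects.* Take $J_*=J_1\vee J_3$. Let $\Pi_1$ be the law of $f_\omega(\cdot-\theta)$, with $\omega$ and $\theta$ independent and uniform. Applying (A.10) with $\theta$ revealed gives $r_m(\Pi_1)\gtrsim J^{1-2\nu}$.

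By (A.7) and (A.9), Lemma A.4 applies to $\Pi_1$ and $\Pi_0$ with $p=2$, $I_r=\{k:|k|\ge J/r\}$ and $S=J^{1-2\nu}$. The $n$ objects thus have
$$\mathrm{KL}\lesssim nJ^{1-4\nu}L^{-4}\le M^{1-4\nu}nm^4J_*^{1-12\nu}\le M^{1-4\nu}.$$
For large $M$, their total variation distance is at most $\alpha$. The event $\{\hat R\ge r_m(\Pi_1)\}$ has probability at least $1-\alpha$ under $\Pi_1$, and so at least $1-2\alpha$ under $\Pi_0$.

*Phases common to all objects.* Take $J_*=J_2\vee J_3$, and let $\Pi_\omega$ be the uniform shift law of $f_\omega$. It has the mean and covariance of $\Pi_0$. For neighbors, $\Phi_\omega-\Phi_{\omega'}$ is $(\pi/L)$-Lipschitz and is supported on at most $2L$ frequencies, all of modulus above $J$. Take this support as $I_r$. By (A.8), Lemma A.4 applies with $p=1$ and $S=LJ^{-2\nu}$. The $n$ objects thus have
$$\mathrm{KL}\lesssim nJ^{-4\nu}/L\le M^{-4\nu}nmJ_*^{-6\nu}\le M^{-4\nu}.$$
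Hence (A.10) holds when one observes the $n$ objects, the $m$ new events, and their shift.

If $R_m(\hat\delta,\Pi_\omega)\le c'J^{1-2\nu}/2$, Markov's inequality gives the event in (A.10) conditional probability at least $1/2$. So a risk this small has probability at most $\alpha$ on average over $\omega$, and therefore for some $\omega$. Honesty at that $\Pi_\omega$ gives the third bound.

*Part* (ii). Let $L$ be a large integer, and let $U_1,U_2,\dots$ be independent and uniform on $[-\pi,\pi]$. Put
$$\Phi(k)=\sum_{d\ge1}U_d\beta_d(k),\qquad\beta_d(k)=\mathrm{sign}(k)\min\{1,(|k|/L-d)_+\}.$$
This function is odd, symmetric in law, $(\pi/L)$-Lipschitz, and zero on $[-L,L]$. Let $\theta$ be independent of $\Phi$, with density $1+\cos(14\pi L\theta)$. Let $\Pi_2$ be the law of $f_\Phi(\cdot-\theta)$.

Under both $\Pi_0$ and $\Pi_2$, $a_1/c_1=e_1(\theta)$. The function $\mathrm{Re}\,\zeta^{7L}/(7L)$ is 1-Lipschitz for chordal distance on the unit circle, and $|a_1(f)-a_1(f')|\le\|f-f'\|$. Therefore
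$$W(\Pi_0,\Pi_2)\ge|c_1|/(14L).\tag{A.11}$$

We verify the conditions of Lemma A.4 with $J=L$, $p=2$, $I_r=\{k:|k|\ge L/r\}$ and $S=L^{1-2\nu}$. By (A.7), only the sums $0$ and $\pm7L$ contribute. The sum $0$ is covered by (A.9). By symmetry it remains to treat $7L$, for which $\Delta(\mathbf k)=\frac12\mathrm Ee^{i\sum_l\Phi(k_l)}$. Order the coordinates by decreasing modulus, appending a zero if $r=1$.

If $T(\mathbf k)>L$, then $|k_1|\ge|k_2|\ge L/r$ and $|\Delta|\le(T/L)^2$, as required. If $T(\mathbf k)\le L$, then $\Phi(k_l)=0$ for $l\ge3$, and $k_1+k_2\ge6L$. There are two cases.

- If $k_1-|k_2|\ge2L$, then $d=\max(1,\lceil|k_2|/L\rceil)$ has $\beta_d(k_1)=1$ and $\beta_d(k_2)=0$.
- Otherwise $k_1\ge k_2>2L$, and $\beta_1(k_1)=\beta_1(k_2)=1$.

In both cases some $U_d$ enters the exponent with a nonzero integer coefficient, so $\Delta(\mathbf k)=0$.

The lemma gives $\chi^2\lesssim L^{-4\nu-3}$ per object. Take $L=\lceil Mn^{1/(4\nu+3)}\rceil$, with $M$ so large that the total variation distance for $n$ objects is at most $\alpha$. Under $\Pi_0$, an honest ball then contains both laws with probability at least $1-3\alpha$. Now apply (A.11). ∎

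**Proof of Theorem 3.** The fallback outputs of Section 3, with their uniform bounds, are always valid. They have the required order when $n$ is bounded and, for reconstruction, when $m>\sqrt n$. For large $n$, the condition on $n'$ fails with probability at most $\alpha/2$. By Lemma A.2, a shift law then passes with probability at least $1-\alpha$.

Given counts that meet the condition on $n'$, we show that every $K$-regular law, for the respective $K$, satisfies
$$\mathrm E\,R_m(\hat\delta,\Pi)\le C_1\psi(n,m),\qquad\mathrm E\,W(\hat\Pi,\Pi)\le C_1n^{-1/(4\nu+3)}.\tag{A.12}$$
Here the estimates are computed whether or not the data pass. When the data pass, report the right sides of (A.12) divided by $\alpha$. Honesty follows from Markov's inequality for regular laws, and from Lemma A.2 for all others.

*Reconstruction.* Since $m\le\sqrt n$, (3.5) implies $K^{4\nu}\le n$. Consider the band $[J,2J)$ with intervals of length $L$. The direction of each projection does not involve the second half of the events, and $f\le A$. Each interval therefore contributes variance $O(1/m)$, for a total of $O(D_J/m)$.

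For the squared bias, apply (A.4) with $j$ the integer just before the interval. Summing over the band and using (A.2) gives the bound
$$C\big\{L^2(K/n)^{1/2}+LJ^{2\nu+1}/n+J^{3-2\nu}/m\big\}.\tag{A.13}$$
When $D_J<1$, taking $j=0$ in (A.4) bounds the entire risk on the band by (A.13) with $L=J$. By (3.5),
$$J^2(K/n)^{1/2}\le D_J^3/m,\qquad J^{2\nu+2}/n\le D_J^2/m.$$
The first two terms of (A.13) are thus $O(D_J/m)$ when $D_J<1$. The same holds when $1\le D_J\le J$, as then $L\le J/D_J$. When $D_J>J$, the intervals are single points and there is no bias. The sums of $D_J$ and $J^{3-2\nu}$ over dyadic $J$ are geometric. Adding the omitted frequencies gives
$$\mathrm E\,R_m(\hat\delta,\Pi)\lesssim D_K/m+1/m+K^{1-2\nu}\lesssim\psi(n,m).$$

*The law.* Now $(K/n)^{1/2}\le K^{-2\nu-1}$. Lemma A.3, with $w$ and $j=0$, gives $\mathrm E\|f-F(w)\|^2\lesssim K^{1-2\nu}\le K^{-2}$. The map $F$ is uniformly Lipschitz, because $\sum_kk^2|\hat c_k|^2$ is bounded. It remains to compare $\tilde\mu$ with the law $\mu$ of $w$.

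By Jackson's theorem, each 1-Lipschitz function on the circle is uniformly within $C/J$ of a 1-Lipschitz trigonometric polynomial of degree at most $J$ (DeVore and Lorentz (1993)). Kantorovich duality then bounds the Wasserstein distance between $\tilde\mu$ and $\mu$ by $2\mathcal D(\mu)+C/K$. Since $\sum_kk^2|h_k|^2\le1$ for the functions defining $\mathcal D$,
$$\mathcal D(\mu)\lesssim\Big(\sum_{k=1}^K\frac{|\hat\mu_k-\mathrm Ez_k|^2}{k^2}\Big)^{1/2}+\sup_h\mathrm E\Big|\sum_{k=1}^Kh_k(z_k-w^k)\Big|.\tag{A.14}$$
By (A.5), (A.2), $|\mathrm Ez_k|\le1$ and $|\hat c_k|\asymp k^{-\nu}$,
$$\mathrm E|\hat\mu_k-\mathrm Ez_k|^2\lesssim k^{4\nu+1}/n+k^{2\nu}K^{-2\nu-1}.$$
The first term of (A.14) therefore has expectation $O(1/K)$.

For the second term, take differences of Jackson approximants. This writes $h$ as a constant plus a sum, over dyadic $J\le K$, of polynomials $p(\zeta)=\sum_{|k|\le J}p_k\zeta^k$ with $\|p\|_\infty\lesssim1/J$. For one such $p$, put $u_j=z_jw^{-j}$ and $\tau_j=\sum_{k>j}p_kw^k$. Summation by parts gives
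$$\sum_{k=1}^Jp_k(z_k-w^k)=\sum_{j=0}^{J-1}(u_{j+1}-u_j)\tau_j.$$
For $j\ge0$, the coefficient of $\zeta^j$ in $\{p(\zeta)-p(w)\}/(\zeta-w)$ is $w^{-j-1}\tau_j$. By Bernstein's inequality $\|p'\|_\infty\le J\|p\|_\infty$, this quotient is bounded by $C\|p\|_\infty\min(J,|\zeta-w|^{-1})$. Parseval's identity yields $\sum_j|\tau_j|^2\lesssim J\|p\|_\infty^2\lesssim1/J$ for every $w$. By the Cauchy–Schwarz inequality, Lemma A.1 and (A.2),
$$\mathrm E\Big|\sum_{k=1}^Jp_k(z_k-w^k)\Big|\lesssim\Big(\frac1J\sum_{j<J}d_j\Big)^{1/2}\lesssim\frac1K\Big(\frac JK\Big)^{\nu-1/2}.$$
The sum over dyadic $J$ is $O(1/K)$, which proves (A.12). ∎
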